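# The Last Iterate of ALI-G: Exact Rates for Training by Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

ALI-G is a stochastic gradient method whose learning-rate is the sampled loss divided by the squared gradient norm plus a constant $\delta$. For convex $C$-Lipschitz losses, Berrada, Zisserman and Kumar proved an $O(1/\sqrt T)$ guarantee for the average of its iterates. Training, however, returns the last iterate. We show that under interpolation the last iterate converges at rate $T^{-\kappa}$, where $\kappa\in(0,1/2)$ is an explicit function of $\delta/C^2$, and that this exponent is exact for every $\delta>0$. The exponent changes form at $\delta=\frac{\sqrt5-1}{4}C^2$. Below this threshold, stochastic problems are strictly harder than deterministic ones. We then give a learning-rate whose last iterate satisfies the original guarantee with the same constants, including the term for approximate interpolation. It uses neither momentum nor averaging.

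## 1 Introduction

A model interpolates when it fits every training sample at once. Berrada, Zisserman and Kumar (2020) used this property to design ALI-G, which keeps the direction of Stochastic Gradient Descent (SGD) and computes its learning-rate from the current loss. Their main theorem covers convex Lipschitz losses that are interpolated up to a tolerance $\varepsilon$. It controls only the averaged iterate.

The existing last-iterate guarantees for Polyak-type methods in this setting either assume exact gradients (Zamani and Glineur, 2024), or add a momentum that makes the query point a running average (Gower et al., 2025; Oikonomou and Loizou, 2026). To our knowledge, no rate was known for the last iterate of ALI-G itself, or of any momentum-free stochastic Polyak method, on general convex Lipschitz losses.

One obstacle is that the learning-rate is correlated with the sample, so the expected update need not be a subgradient of any fixed function. We measure the cost of this correlation exactly, and we show how to avoid it.

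**Contributions.**

- We prove a last-iterate bound for the unmodified algorithm, under the assumptions of the original theorem (Theorem 1).
- We prove that its exponent cannot be improved for any $\delta$ (Theorem 2). We also show that any positive tolerance can make the worst-case error of the last iterate grow polynomially.
- We give a learning-rate for which the original bound holds for the last iterate with no loss in the constants (Theorem 3).
- We show that increasing $\delta$ during training recovers the rate $1/\sqrt T$ without knowledge of $C$. Without knowledge of the horizon, it gives $\sqrt{\log T/T}$ (Theorem 4).

## 2 The Algorithm

### 2.1 Problem Setting

**Loss Function.** Each sample $z\in\mathcal Z$ has a loss $\ell_z:\mathbb R^p\to[0,\infty)$ that is convex and $C$-Lipschitz, with $C>0$. The objective is $f(w)=\mathbb E_z[\ell_z(w)]$.

**Problem Formulation.** The feasible set $\Omega$ is closed and convex, and $\Pi_\Omega$ is the Euclidean projection onto it. We denote by $w_\star$ a minimizer of $f$ over $\Omega$. The initial point is $w_0\in\Omega$, and $R=\|w_0-w_\star\|$. Throughout, $T\ge1$.

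**Interpolation.** We assume that $\mathbb E_z[\ell_z(w_\star)^2]\le\varepsilon^2$. This holds in particular under the original assumption that $\ell_z(w_\star)\le\varepsilon$ for all $z$. Since $f(w_\star)\geq0$, an upper bound on $f$ also bounds the suboptimality.

### 2.2 The ALI-G$^\infty$ Algorithm

At step $t$, the algorithm draws $z_t$ independently and receives a subgradient $g_t\in\partial\ell_{z_t}(w_t)$. The version without a maximal learning-rate, called ALI-G$^\infty$, then sets

$$
w_{t+1}=\Pi_\Omega(w_t-\gamma_tg_t),\qquad \gamma_t=\frac{\ell_{z_t}(w_t)}{\|g_t\|^2+\delta}. \tag{1}
$$

**The Known Guarantee.** Under the uniform tolerance, Theorem 1 of Berrada et al. (2020) states that

$$
\mathbb E\,f\Big(\tfrac1{T+1}\textstyle\sum_{t=0}^Tw_t\Big)\le \dfrac{R\sqrt{C^2+\delta}}{\sqrt{T+1}}+\varepsilon\sqrt{\dfrac{C^2}{\delta}+1}. \tag{2}
$$

We express our results through the quantity

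$$
\mathcal B_T=\sqrt{(C^2+\delta)\Big(\frac{R^2}{T+1}+\frac{\varepsilon^2}{\delta}\Big)},
$$

which is at most the right-hand side of (2).

## 3 Justification and Analysis

### 3.1 Constant $\delta$

Let $\lambda_0=\delta/(C^2+\delta)\in(0,1)$, and define

$$
\kappa=\begin{cases}
\dfrac{1+\lambda_0}{4}, & \lambda_0\ge\sqrt5-2,\\[3mm]
\dfrac{(1+\lambda_0)\sqrt{2\lambda_0(1+\lambda_0)}-\lambda_0(3+\lambda_0)}{(1-\lambda_0)^2}, & \lambda_0<\sqrt5-2.
\end{cases} \tag{3}
$$

The first branch corresponds to $\delta\ge\frac{\sqrt5-1}4C^2$. For instance, $\delta=C^2$ gives $\kappa=3/8$. We have $\kappa\to1/2$ as $\delta\to\infty$, and $\kappa\sim\sqrt{2\delta}/C$ as $\delta\to0$.

**Theorem 1 (Last Iterate).** *For every $\delta>0$, ALI-G$^\infty$ satisfies*

$$
\mathbb E f(w_T)\le 3\,(T+1)^{1/2-\kappa}\,\mathcal B_T .
$$

In particular, exact interpolation gives $\mathbb E f(w_T)\le 3R\sqrt{C^2+\delta}\,(T+1)^{-\kappa}$. This is slower than the rate of the average. The next result shows that the gap is a property of the algorithm.

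**Theorem 2 (Exactness of the Exponent).** *Fix $C,\delta>0$. The following instances exist with $\Omega=\mathbb R^p$, where $p$ depends on $T$.*

*(i) For every $T$ and $R>0$, there are a single loss with $\varepsilon=0$ and a choice of subgradients such that*

$$
f(w_T)\ge\frac{CR}{2\sqrt{T+1}}\Big(\frac{T+2}2\Big)^{(1-\lambda_0)/4}.
$$

*For every $T$ and $\varepsilon>0$, there is also such an instance with $w_0=w_\star$, $f(w_\star)=\varepsilon$ and $f(w_T)\ge\varepsilon\big(\frac{T+2}2\big)^{(1-\lambda_0)/4}$.*

*(ii) Suppose that $\lambda_0<\sqrt5-2$, and let $\kappa'>\kappa$. There is $c>0$ such that, for every sufficiently large $T$ and every $R>0$, some distribution on finitely many losses has $\varepsilon=0$ and*

$$
\mathbb E f(w_T)\ge c\,CR\,T^{-\kappa'} .
$$

On the first branch, $1/2-\kappa=(1-\lambda_0)/4$. For fixed $\delta/C^2$, both terms of Theorem 1 are therefore tight up to constants. On the second branch, the worst-case error under exact interpolation is $CR\,T^{-\kappa+o(1)}$.

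### 3.2 Stochasticity

The second branch of (3) is caused by sampling.

**Proposition 1.** *Suppose that $\mathcal Z$ has one element. Then, for every $\delta>0$, we have $f(w_T)\le c(\lambda_0)\,(T+1)^{(1-\lambda_0)/4}\,\mathcal B_T$, where $c(\lambda_0)$ depends only on $\lambda_0$.*

Together with Theorem 2(i), this shows that the deterministic exponent is always $(1+\lambda_0)/4$, which exceeds $1/4$. The stochastic exponent, by contrast, tends to zero with $\delta$.

The reason is that the ratio $\gamma_t/\ell_{z_t}(w_t)$ can vary across samples by a factor $1/\lambda_0$. Samples with small gradients can then push the iterate away from good points, while samples with large gradients pull it back only weakly.

### 3.3 Recovering the Optimal Rate

Removing this variation and decaying the step linearly gives back the bound (2).

**Theorem 3 (The Original Bound for the Last Iterate).** *Replace the learning-rate in (1) by*

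$$
\gamma_t=\frac{T-t}{T+1}\cdot\frac{\ell_{z_t}(w_t)}{C^2+\delta},\qquad 0\le t<T.
$$

*Then*

$$
\mathbb E f(w_T)\le\mathcal B_T\le\frac{R\sqrt{C^2+\delta}}{\sqrt{T+1}}+\varepsilon\sqrt{\frac{C^2}{\delta}+1}.
$$

For $\varepsilon=0$ and $\delta\to0$, this bound tends to $CR/\sqrt{T+1}$, which no choice of learning-rates can improve. The standard example is $f(w)=C\max\{0,w^{(1)},\dots,w^{(T+1)}\}$, started with all coordinates equal to $R/\sqrt{T+1}$. Each step changes at most one coordinate, so one coordinate is never changed.

When $C$ is unknown, one can keep the form of (1) and let $\delta$ grow.

**Theorem 4 (Increasing $\delta$).** *Let $\theta=C^2/\delta$, and run (1) with $\delta_t$ in place of $\delta$.*

*(i) If $\delta_t=\delta\,\frac{T+1}{T+1-t}$, then $\mathbb Ef(w_T)\le\sqrt{3(1+\theta)}\;\mathcal B_T$.*

*(ii) If $\delta_t=\delta\log(t+3)$, then for every $T$,*

$$
\mathbb Ef(w_T)\le e^{\theta}\sqrt{1+2\theta}\,\sqrt{\frac{\delta R^2\log(T+3)}{T+2}+8\varepsilon^2}.
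$$

In both cases, the tolerance term stays bounded as $T$ grows.

## 4 Related Work

**Stochastic Polyak Step-Sizes.** Loizou et al. (2021) and Orabona and D'Orazio (2025) give guarantees for averaged iterates on Lipschitz losses. The latter interpret the method as descent on a squared loss, which is also the quantity that we track. Orvieto et al. (2022) study the bias caused by the correlation between step and sample. The mean-square form of the tolerance appears in Oikonomou and Loizou (2026).

**Momentum.** Gower et al. (2025) obtain a last-iterate rate of $1/\sqrt T$ by combining iterate averaging with a Polyak step that uses $\ell_z(w_\star)$. Oikonomou and Loizou (2026) remove the need for these values and obtain a bound of the form (2). These methods need neither $T$ nor $C$, but they query a running average of an auxiliary sequence. Our results concern the plain SGD direction.

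**Last Iterate of Subgradient Methods.** Comparing the last iterate with earlier ones goes back to Shamir and Zhang (2013). Our upper bounds use the moving comparison point of Zamani and Glineur (2025), which Liu and Zhou (2024) carried over to stochastic methods with prescribed step-sizes.

The closest work is Zamani and Glineur (2024). It treats the deterministic Polyak method with known optimal value and $\delta=0$. It reports the exponent $1/4$ and obtains the optimal rate through linear decay. Theorem 3 takes the linear decay from that work and extends its guarantee to sampled losses and a positive tolerance. The instance of Theorem 2(i) adapts the triangular constructions of these authors and of Harvey et al. (2019).

Our additions are a potential that contracts for each sample separately, the exponent (3), and the stochastic lower bound.

**Smooth Losses.** For SGD with a constant step-size under smooth interpolation, last-iterate rates were obtained by Attia et al. (2025) and improved to $\tilde O(1/T)$ by Schliserman and Koren (2026). These results require smoothness and a step-size that does not depend on the sample.

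**Lower-Bound Techniques.** Building a convex function from prescribed values and subgradients is standard (Taylor et al., 2017). Recording the sampling history in extra coordinates is a device from the literature on generalization lower bounds (Amir et al., 2021; Schliserman et al., 2024).

## 5 Discussion

We have determined the last-iterate exponent of ALI-G$^\infty$ for every $\delta>0$. We have also shown that the guarantee of the average can be attained by the last iterate of a method that follows the SGD direction. The constant $\delta$ is thus more than a numerical safeguard, since it sets the worst-case rate.

Several questions remain open. On the second branch of (3), our lower bound loses a factor $T^{o(1)}$, uses a very large dimension, and covers only $\varepsilon=0$. We do not know whether the logarithm in Theorem 4(ii) is necessary. Finally, we have not analyzed a finite maximal learning-rate.

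## References

- I. Amir, T. Koren, R. Livni (2021). SGD generalizes better than GD (and regularization doesn't help). COLT.
- A. Attia, M. Schliserman, U. Sherman, T. Koren (2025). Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274.
- L. Berrada, A. Zisserman, M. P. Kumar (2020). Training neural networks for and by interpolation. ICML; arXiv:1906.05661.
- R. M. Gower et al. (2025). Analysis of an idealized stochastic Polyak method and its application to black-box model distillation. arXiv:2504.01898.
- N. Harvey, C. Liaw, Y. Plan, S. Randhawa (2019). Tight analyses for non-smooth stochastic gradient descent. COLT.
- Z. Liu, Z. Zhou (2024). Revisiting the last-iterate convergence of stochastic gradient methods. ICLR.
- N. Loizou, S. Vaswani, I. Laradji, S. Lacoste-Julien (2021). Stochastic Polyak step-size for SGD. AISTATS.
- D. Oikonomou, N. Loizou (2026). Safeguarded stochastic Polyak step sizes for non-smooth optimization. ICML; arXiv:2512.02342.
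- F. Orabona, R. D'Orazio (2025). New perspectives on the Polyak stepsize: surrogate functions and negative results. arXiv:2505.20219.
- A. Orvieto, S. Lacoste-Julien, N. Loizou (2022). Dynamics of SGD with stochastic Polyak stepsizes. arXiv:2205.04583.
- M. Schliserman, T. Koren (2026). Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469.
- M. Schliserman, U. Sherman, T. Koren (2024). The dimension strikes back with gradients. arXiv:2401.12058.
- O. Shamir, T. Zhang (2013). Stochastic gradient descent for non-smooth optimization. ICML.
- A. Taylor, J. Hendrickx, F. Glineur (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Mathematical Programming.
- M. Zamani, F. Glineur (2024). Exact convergence rate of the subgradient method by using Polyak step size. arXiv:2407.15195.
- M. Zamani, F. Glineur (2025). Exact convergence rate of the last iterate in subgradient methods. SIAM Journal on Optimization.

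## Appendix A: Summary of Convergence Results

The table gives the dependence on $T$ for fixed $\delta/C^2$.

| Learning-rate | Output | Coefficient of $CR$ | Coefficient of $\varepsilon$ |
|---|---|---|---|
| (1), Berrada et al. | average | $T^{-1/2}$ | $1$ |
| (1), Theorem 1 | last | $T^{-\kappa}$ (exact exponent) | $T^{1/2-\kappa}$ |
| Theorems 3 and 4(i) | last | $T^{-1/2}$ | $1$ |
| Theorem 4(ii), no horizon | last | $\sqrt{\log T/T}$ | $1$ |

## Appendix B: Detailed Upper Bounds

Let $Q(w)=\mathbb E_z[\ell_z(w)^2]$. Since $\mathbb Ef(w_T)\le\sqrt{\mathbb EQ(w_T)}$, it suffices to bound $\mathbb EQ(w_T)$.

### B.1 A Contracting Potential

**Lemma 1.** *Let $\gamma_t=c_t\,\ell_{z_t}(w_t)$, where $c_t\ge0$ may depend on $z_0,\dots,z_t$. Let $v_0>\dots>v_T>0$ and $\beta_t\in[0,1]$ be deterministic. Suppose that, almost surely for every $t<T$,*

$$
(v_t-v_{t+1})\big(2c_t-c_t^2\|g_t\|^2+v_t\beta_t^2\big)\ge(c_t+v_t\beta_t)^2. \tag{4}
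$$

*Then*

$$
\mathbb EQ(w_T)\le\Big(C^2+\frac1{v_T}\Big)\big(R^2+v_0\varepsilon^2\big)\prod_{t<T}(1-\beta_t)^2 .
$$

*Proof.* Set $u_{-1}=w_\star$ and $u_t=(1-\beta_t)u_{t-1}+\beta_tw_t\in\Omega$. Fix $t$ and write

$$
x=\ell_{z_t}(w_t),\qquad Y=(1-\beta_t)\ell_{z_t}(u_{t-1})+\beta_tx,\qquad b=2c_t-c_t^2\|g_t\|^2.
$$

By convexity, $0\le\ell_{z_t}(u_t)\le Y$ and $\langle g_t,w_t-u_t\rangle\ge x-Y$. Moreover, $w_t-u_t=(1-\beta_t)(w_t-u_{t-1})$. Since the projection is non-expansive,

$$
\|w_{t+1}-u_t\|^2\le(1-\beta_t)^2\|w_t-u_{t-1}\|^2-bx^2+2c_txY .
$$

Next we have

$$
v_t(Y-\beta_tx)^2-v_{t+1}Y^2+bx^2-2c_txY=(v_t-v_{t+1})Y^2-2(c_t+v_t\beta_t)xY+(b+v_t\beta_t^2)x^2 ,
$$

and this quadratic form is non-negative by (4). As $Y-\beta_tx=(1-\beta_t)\ell_{z_t}(u_{t-1})$, the last two displays give

$$
\|w_{t+1}-u_t\|^2+v_{t+1}\ell_{z_t}(u_t)^2\le(1-\beta_t)^2\Big(\|w_t-u_{t-1}\|^2+v_t\,\ell_{z_t}(u_{t-1})^2\Big).
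$$

Both $u_{t-1}$ and $u_t$ are independent of $z_t$. Hence $\Phi_t=\|w_t-u_{t-1}\|^2+v_tQ(u_{t-1})$ satisfies $\mathbb E\Phi_{t+1}\le(1-\beta_t)^2\,\mathbb E\Phi_t$, and $\Phi_0\le R^2+v_0\varepsilon^2$.

Finally, $\sqrt Q$ is $C$-Lipschitz by Minkowski's inequality. The Cauchy–Schwarz inequality then gives

$$
\sqrt{Q(w_T)}\le C\|w_T-u_{T-1}\|+\sqrt{Q(u_{T-1})}\le\sqrt{(C^2+1/v_T)\,\Phi_T}.\qquad\square
$$

We now specialize (4) to the update (1) with deterministic constants $\delta_t$. Define

$$
\lambda(t)=\frac{\delta_t}{\|g_t\|^2+\delta_t},\qquad \psi_\tau(\lambda)=\tau\sqrt{\lambda(1+\lambda)}-\tau^2\lambda .
$$

For every $\tau>0$, the function $\psi_\tau$ is concave and $\psi_\tau(\lambda)\le(1+\lambda)/4$.

**Lemma 2.** *Condition (4) holds for this update if, for some deterministic $\tau_t>0$ and $P_t\ge0$,*

$$
v_t-v_{t+1}=\frac1{\tau_t^2\delta_t},\qquad \beta_t=P_t\Big(1-\frac{v_{t+1}}{v_t}\Big),\qquad P_t\le\psi_{\tau_t}(\lambda(t))\ \text{ almost surely.}
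$$

*Proof.* Write $\lambda=\lambda(t)$. Then $c_t=\lambda/\delta_t$, $\ 2c_t-c_t^2\|g_t\|^2=\lambda(1+\lambda)/\delta_t$ and $v_t\beta_t=P_t/(\tau_t^2\delta_t)$. If we drop the non-negative term $v_t\beta_t^2$, condition (4) becomes $\tau_t\sqrt{\lambda(1+\lambda)}\ge\tau_t^2\lambda+P_t$. This is the hypothesis. $\square$

### B.2 Constant $\delta$

**Lemma 3.** *There is $\tau>0$ with $\tau^2\in[1/2,2]$ such that $\psi_\tau\ge\kappa>0$ on $[\lambda_0,1]$. If $\lambda_0<\sqrt5-2$, then also $\psi_\tau(\lambda_0)=\psi_\tau(1)=\kappa$ and $\lambda_0\tau^2<\kappa<\tau^2$.*

*Proof.* Set

$$
m=\sqrt{\lambda_0(1+\lambda_0)},\qquad \tau_a=\frac m{2\lambda_0},\qquad \tau_b=\frac{\sqrt2-m}{1-\lambda_0},\qquad \tau=\min\{\tau_a,\tau_b\}.
$$

From $\sqrt2\lambda_0<m<(1+\lambda_0)/\sqrt2$ we obtain $\tau_a>1/\sqrt2$ and $1/\sqrt2<\tau_b<\sqrt2$.

For every $\sigma>0$,

$$
\psi_\sigma(1)-\psi_\sigma(\lambda_0)=\sigma(1-\lambda_0)(\tau_b-\sigma).
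$$

Thus $\psi_\tau(1)\ge\psi_\tau(\lambda_0)$, with equality when $\tau=\tau_b$. By concavity, the minimum of $\psi_\tau$ on $[\lambda_0,1]$ is $\psi_\tau(\lambda_0)$.

At $\sigma=\tau_a$, the same difference equals $\sqrt{\frac{1+\lambda_0}{2\lambda_0}}-\frac{(1+\lambda_0)^2}{4\lambda_0}$. It has the sign of

$$
8\lambda_0-(1+\lambda_0)^3=(1-\lambda_0)(\lambda_0^2+4\lambda_0-1).
$$

Hence $\tau=\tau_a$ on the first branch of (3), and $\tau=\tau_b<\tau_a$ on the second. Substitution gives $\psi_\tau(\lambda_0)=\kappa$ in both cases.

On the second branch, $\tau<\tau_a$ gives $\kappa=m\tau-\lambda_0\tau^2>\lambda_0\tau^2$. Likewise, $\tau>1/\sqrt2$ gives $\kappa=\sqrt2\tau-\tau^2<\tau^2$. $\square$

**Proof of Theorem 1.** We have $\lambda(t)\in[\lambda_0,1]$. Apply Lemmas 1 and 2 with $\tau_t=\tau$, $P_t=\kappa$ and $v_t=(T+1-t)/(\tau^2\delta)$. Then $\beta_t=\kappa/(T+1-t)$, and

$$
\prod_{t<T}(1-\beta_t)\le\exp\Big(-\kappa\sum_{s=2}^{T+1}\frac1s\Big)\le\Big(\frac2{T+2}\Big)^\kappa .
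$$

Using $\tau^2\in[1/2,2]$ and $\kappa\le1/2$, we obtain

$$
\mathbb EQ(w_T)\le(C^2+2\delta)\Big(R^2+\frac{2(T+1)\varepsilon^2}\delta\Big)\Big(\frac2{T+2}\Big)^{2\kappa}\le8\,(T+1)^{1-2\kappa}\mathcal B_T^2.\qquad\square
$$

**Proof of Proposition 1.** Once the subgradients are fixed, the trajectory is deterministic, so the parameters of Lemma 2 may depend on it. Let $K_t=4\lambda(t)/(1+\lambda(t))\in[2\lambda_0,2]$ and $\tau_t^2=1/K_t$. Then

$$
\psi_{\tau_t}(\lambda(t))=\frac{1+\lambda(t)}4\ge P:=\frac{1+\lambda_0}4 .
$$

Take $P_t=P$ and $\delta v_t=2+\sum_{r=t}^{T-1}K_r$. With $s=T+1-t$, we have $2\lambda_0s\le\delta v_t\le2s$.

Let $x_t=1-v_{t+1}/v_t$. The inequality $-\log(1-x)\le x+x^2/(1-x)$ gives

$$
x_t\ge\log\frac{v_t}{v_{t+1}}-\frac{K_t^2}{\delta^2v_tv_{t+1}}\ge\log\frac{v_t}{v_{t+1}}-\frac1{\lambda_0^2\,s(s-1)} .
$$

Therefore $\prod_t(1-Px_t)^2\le e^{2P/\lambda_0^2}\,(\lambda_0(T+1))^{-2P}$. The result follows from Lemma 1. $\square$

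### B.3 Decayed Learning-Rates

**Proof of Theorem 3.** Let $G=(T+1)(C^2+\delta)$. For $s=T-t$, put $D=G-(s+1)C^2>0$ and $D'=D+C^2$. We have $c_t=s/G$, and we choose

$$
v_t=\frac{(s+1)^2}D,\qquad\beta_t=\frac1{s+1},\qquad\text{so that }v_{t+1}=\frac{s^2}{D'} .
$$

Let $E=sD+(s+1)G$. Using $sD+G=(s+1)D'$, we find

$$
v_t-v_{t+1}=\frac E{DD'},\qquad c_t+v_t\beta_t=\frac E{DG},
$$

$$
2c_t-c_t^2C^2+v_t\beta_t^2=\frac{sD(G+D')+G^2}{DG^2}=\frac{ED'}{DG^2}.
$$

Thus (4) is an equality when $\|g_t\|=C$, and it holds whenever $\|g_t\|\le C$.

Finally, $v_0=(T+1)/\delta$, $\ C^2+1/v_T=G$ and $\prod_t(1-\beta_t)=1/(T+1)$. Lemma 1 gives $\mathbb EQ(w_T)\le\mathcal B_T^2$. $\square$

**Proof of Theorem 4.** Take $\tau_t^2=1/2$, so that $\psi_{\tau_t}(\lambda)\ge\lambda/2$ on $[0,1]$. Lemma 2 then applies with

$$
P_t=\frac{\delta_t}{2(C^2+\delta_t)},\qquad v_t=\sum_{r=t}^T\frac2{\delta_r}.
$$

Write $s=T+1-t$.

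(i) Here $v_t=s(s+1)/(\delta(T+1))$, and

$$
1-\beta_t=\frac s{s+1}\cdot\frac{T+1+\theta(s+1)}{T+1+\theta s}.
$$

The product over $s=2,\dots,T+1$ telescopes and is at most $2(1+\theta)/(T+1+2\theta)$. Also, $C^2+1/v_T=\delta(T+1+2\theta)/2$. Hence

$$
\mathbb EQ(w_T)\le2(1+\theta)^2\,\frac{\delta R^2+(T+2)\varepsilon^2}{T+1+2\theta}\le3(1+\theta)\mathcal B_T^2 .
$$

(ii) Since $\delta_t$ increases, $1-v_{t+1}/v_t\ge1/s$. Thus $2\beta_t\ge\frac1s-\frac\theta{s\log(t+3)}$.

In the sum $\sum_{t<T}\frac1{s\log(t+3)}$, the terms with $t\le T/2$ contribute at most $1$. The other terms contribute at most $\log(T/2+1)/\log(T/2+3)\le1$. Therefore

$$
\prod_{t<T}(1-\beta_t)^2\le\frac{2e^{2\theta}}{T+2}.
$$

Splitting at $\sqrt M$ shows that $\sum_{i=3}^M1/\log i\le3M/\log M$, so $v_0\le\frac{6(T+3)}{\delta\log(T+3)}$. Also, $C^2+1/v_T\le\delta(\theta+\frac12)\log(T+3)$. Lemma 1 and $6(T+3)\le8(T+2)$ give the result. $\square$

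## Appendix C: Detailed Lower Bounds

### C.1 Deterministic Losses

**Proof of Theorem 2(i).** Let $e_{-1},e_0,\dots,e_T$ be orthonormal, and let $k_t=\frac1{4(T+1-t)}$. Starting from $p_{-1}=\sqrt{k_0}$, define

$$
S_t=\sum_{i=-1}^{t-1}p_i^2,\qquad p_t=\frac{k_t+S_t}{\sqrt{1-S_t}},\qquad n_t=\sum_{i=-1}^{t-1}p_ie_i-\sqrt{1-S_t}\,e_t .
$$

These are well defined because $S_t\le k_t\le1/4$. Indeed, $S_0=k_0$, and by induction

$$
S_{t+1}\le k_t+\frac{4k_t^2}{1-k_t}\le\frac{k_t}{1-4k_t}=k_{t+1}\qquad(t<T).
$$

The $n_t$ are unit vectors, and $\langle n_r,n_t\rangle=-k_r$ for $r<t$.

Take $f(w)=C\max\{0,\max_{t\le T}\langle n_t,w\rangle\}$, with $w_\star=0$ and $w_0=Re_{-1}$. Define

$$
y_0=CR\sqrt{k_0},\qquad y_{t+1}=y_t\big(1+(1-\lambda_0)k_t\big).
$$

We claim that $C\langle n_i,w_t\rangle\le y_t$ for all $i$, with equality for $i\ge t$. This is true at $t=0$.

If it is true at time $t$, then $f(w_t)=y_t$ and we may select the subgradient $Cn_t$. This gives $w_{t+1}=w_t-(1-\lambda_0)(y_t/C)\,n_t$. The pieces $i>t$ increase by $(1-\lambda_0)y_tk_t$, and the piece $t$ decreases. A piece $i<t$ increases by $(1-\lambda_0)y_tk_i\le(1-\lambda_0)y_tk_t$. The claim follows.

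Since $1+ax\ge(1+x)^a$ for $a\in[0,1]$ and $x\geq0$,

$$
f(w_T)=y_0\prod_{s=2}^{T+1}\Big(1+\frac{1-\lambda_0}{4s}\Big)\ge y_0\Big(\frac{T+2}2\Big)^{(1-\lambda_0)/4}.
$$

For the second statement, scale the instance so that $y_0=\varepsilon$, and replace $f$ by $\max\{f,\varepsilon\}$. Then $w_0$ is a minimizer, and the same trajectory remains valid. $\square$

### C.2 Stochastic Losses

We now prove Theorem 2(ii). Each sample will alternate between a state with small loss and small gradient, and a state with large loss and large gradient. We first construct the mean trajectory, and then build convex losses that make the random iterates follow it.

Dividing the losses by $\sqrt\delta$ reduces the problem to $\delta=1$, where $C^2=1/\lambda_0-1$. The rescaling $\ell_z(w)\mapsto r\,\ell_z(w/r)$ multiplies both iterates and values by $r$. It therefore suffices to fix $q\in(0,1/2-\kappa)$ and find instances in which $\mathbb Ef(w_T)/R$ is at least a constant times $T^{q-1/2}$.

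**The Two States.** Consider a pair $(X,A)$ that equals $(X_1,A_1)$ with probability $1-\alpha$ and $(X_2,A_2)$ with probability $\alpha$. Here $X$ will be a normalized loss and $A$ a normalized learning-rate. Given also $B>0$, define

$$
S=\mathbb E[A]\,\mathbb E[X],\qquad V=S-\mathbb E[AX],\qquad U=\alpha A_2B .
$$

**Lemma 4.** *These constants can be chosen so that $\alpha\in(0,1)$, $V>0$, and*

$$
0<\lambda_0X_2<A_2<A_1<X_1<X_2,\qquad B<X_2-A_2,\qquad 4qS<U+2V. \tag{5}
$$

*Proof.* Let $\lambda=1$ in state 1 and $\lambda=\lambda_0$ in state 2. Start from

$$
X=\frac1{\sqrt{\lambda(1+\lambda)}},\qquad A=\lambda X,\qquad B=X_2-A_2 .
$$

Then $X_1<X_2$ and $A_2<A_1$.

By Lemma 3, $\kappa-\tau^2\lambda$ has opposite signs in the two states. Hence some $\alpha\in(0,1)$ gives $\kappa\,\mathbb EX=\tau^2\,\mathbb EA$. The same lemma gives $\kappa X+\tau^2A=\tau$ in both states. Thus $\kappa\,\mathbb EX=\tau^2\,\mathbb EA=\tau/2$, and $S=1/(4\kappa)$.

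Moreover, $A(X+A)=1$ and $U=\mathbb E[A(X-A)]$. Therefore

$$
U+2V=2S-1=4S\big(\tfrac12-\kappa\big)>4qS .
$$

Now decrease $A_1$, increase $A_2$ and decrease $B$ slightly to obtain (5). Finally, $V=\alpha(1-\alpha)(A_1-A_2)(X_2-X_1)>0$. $\square$

**Samples and Blocks.** For a small $h>0$, an integer $n\ge1$ and a real $N\ge1$, set

$$
\Lambda=e^{qh},\qquad\varrho=e^{-\sqrt h},\qquad L_k=\Lambda^k,\qquad N_k=Ne^{h(n-k)} .
$$

Time will be divided into $n$ blocks. Block $k$ has length $N_k$ and loss scale $L_k$.

A sample is a whole sequence $z=(z(1),\dots,z(n+1))\in\{1,2\}^{n+1}$. The state $z(1)$ has law $(1-\alpha,\alpha)$. Each later state copies the previous one with probability $\varrho$, and is otherwise drawn afresh from this law. Consequently,

$$
\mathbb E[A_{z(k)}X_{z(r)}]=S-V\varrho^{|k-r|}.
$$

We call $z$ *steep in block $k$* if $z(k)=z(k+1)=2$. This event has probability $\pi=\alpha(\varrho+(1-\varrho)\alpha)$. Define

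$$
y_{z,k}=L_kX_{z(k)},\qquad a_{z,k}=L_kA_{z(k)},\qquad b_{z,k}=L_kB\,\mathbf 1[z\text{ is steep in block }k].
$$

We omit the subscript $z$ inside expectations. Once $h$ is fixed, the constants in $O(\cdot)$ may depend on $h$, $q$ and the constants of Lemma 4. They never depend on $n$, $N$ or any index.

**Lemma 5 (Mean Trajectory).** *For every sufficiently small $h$, there are vectors $W_1,\dots,W_{n+1}$ and $g_{z,k}$ in $\mathbb R^{n+1}$ such that, for all $z$, $1\le k\le n$ and $1\le r\le n+1$:*

*(a) $W_{k+1}=W_k-N_k\,\mathbb E_z[a_{z,k}\,g_{z,k}]$;*

*(b) $\langle g_{z,k},W_r\rangle\le y_{z,r}-b_{z,k}\mathbf 1[r>k]$, with equality if $r\le k+1$;*

*(c) $\|g_{z,k}\|^2=O(1/N_k)$ and $\|W_1\|^2=O(N_0)$.*

*Proof.* Let $y_{z,0}=0$ and $D_{z,r}=y_{z,r+1}-y_{z,r}$. For $1\le k,r\le n$,

$$
\frac{\mathbb E[a_kD_r]}{L_kL_r}=\begin{cases}S(\Lambda-1)-V(\Lambda-\varrho)\varrho^{k-r-1},&r<k,\\ S(\Lambda-1)+V(1-\Lambda\varrho)\varrho^{r-k},&r\ge k.\end{cases} \tag{6}
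$$

*Step 1: a Gram matrix.* Define a symmetric matrix $\Gamma$, indexed by $0,\dots,n$, through

$$
\Gamma_{kr}=-N_k\,\mathbb E[a_kD_r]\quad(0\le r<k),\qquad\Gamma_{kk}=N_k\,\mathbb E[a_k(b_k-D_k)]\quad(k\ge1).
$$

The entry $\Gamma_{00}$ is chosen below. Let $\nu_k=L_k\sqrt{N_k}$, $\ \tilde\Gamma_{kr}=\Gamma_{kr}/(\nu_k\nu_r)$ and $\zeta=e^{-h/2}$.

By (6), the restriction of $\tilde\Gamma$ to the indices $1,\dots,n$ is a Toeplitz matrix. Its diagonal entry is $\pi A_2B-S(\Lambda-1)-V(1-\Lambda\varrho)$, which tends to $U$ as $h\to0$. Its entry at distance $l\ge1$ from the diagonal is

$$
-S(\Lambda-1)\,\zeta^l+V\,\frac{\Lambda-\varrho}\varrho\,(\varrho\zeta)^l .
$$

For $x\in(0,1)$, the Poisson kernel formula reads

$$
\sum_{l\in\mathbb Z}x^{|l|}e^{\mathrm il\omega}=\frac{1+x}{1-x}\,\phi_x(\omega),\qquad\phi_x(\omega)=\Big(1+\frac{4x\sin^2(\omega/2)}{(1-x)^2}\Big)^{-1}.
$$

We have $0<\phi_\zeta\le\phi_{\varrho\zeta}\le1$. As $h\to0$,

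$$
(\Lambda-1)\frac{1+\zeta}{1-\zeta}\to4q,\qquad\frac{\Lambda-\varrho}\varrho\cdot\frac{1+\varrho\zeta}{1-\varrho\zeta}\to2 .
$$

Hence, uniformly in $\omega$, the symbol of the Toeplitz matrix is

$$
U-4qS\phi_\zeta+2V\phi_{\varrho\zeta}+o(1)\ \ge\ \min\{U,\ U+2V-4qS\}+o(1).
$$

By (5), we can fix $h\le\log2$ so small that the symbol is at least some $2c_0>0$, and

$$
\Lambda\varrho<1,\qquad\Lambda\lambda_0X_2<A_2. \tag{7}
$$

The Toeplitz matrix is then at least $2c_0I$, for every $n$.

For $(k,r)\ne(0,0)$ we have

$$
|\Gamma_{kr}|=O\big(N_{\max\{k,r\}}L_kL_r\big). \tag{8}
$$

In particular, $\sum_{k\ge1}\tilde\Gamma_{k0}^2=O(1)$. Choose $\tilde\Gamma_{00}=c_0+c_0^{-1}\sum_{k\ge1}\tilde\Gamma_{k0}^2$. Taking a Schur complement shows that $\tilde\Gamma\succeq c_0I$.

Let $\Delta_0,\dots,\Delta_n$ be a basis of $\mathbb R^{n+1}$ with Gram matrix $\Gamma$, and put $W_r=\sum_{i<r}\Delta_i$. Then $\|W_1\|^2=\Gamma_{00}=O(N_0)$.

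*Step 2: the gradients.* Let $F_k(r)=-\langle\Delta_k,W_r\rangle/N_k$. By (8) and $0<q<1$, summing geometric series gives $|F_k(r)|=O(L_k^2)$. Define

$$
\sigma_k(r)=\frac{\mathbb E\big[a_k\big(y_r-b_k\mathbf 1[r>k]\big)\big]-F_k(r)}{\mathbb E[a_k]} .
$$

The definition of $\Gamma$ gives $\sigma_k(r)=0$ for $r\le k+1$. For $k<r\le n$, equations (6) and (7) give

$$
F_k(r+1)-F_k(r)=\frac{N_r}{N_k}\,\mathbb E[a_rD_k]\le L_kL_rS(\Lambda-1)\le\mathbb E[a_kD_r].
$$

Hence $\sigma_k(r)\ge0$ for all $r$.

Since $F_k(r)/\mathbb E[a_k]=O(L_k)$, there is a constant integer $H\ge1$ such that $F_k(r)/\mathbb E[a_k]\le L_rX_1-L_kB$ whenever $r>k+H$. The vectors $W_r$ form a basis, so we can define $g_{z,k}$ by

$$
\langle g_{z,k},W_r\rangle=\begin{cases}y_{z,r}-b_{z,k}\mathbf 1[r>k]-\sigma_k(r),&r\le k+H,\\ F_k(r)/\mathbb E[a_k],&r>k+H.\end{cases}
$$

Property (b) follows. In both cases, $\mathbb E_z[a_{z,k}\langle g_{z,k},W_r\rangle]=F_k(r)$, which gives (a).

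For $r\le k+H$ we have $|\langle g_{z,k},\Delta_r\rangle|=O(L_r)$. For $r>k+H$, equation (8) gives $|\langle g_{z,k},\Delta_r\rangle|=O(L_rN_r/N_k)$. Since $\tilde\Gamma\succeq c_0I$,

$$
\|g_{z,k}\|^2\le\frac1{c_0}\sum_{r=0}^n\frac{\langle g_{z,k},\Delta_r\rangle^2}{\nu_r^2}=O\Big(\sum_{r\le k+H}\frac1{N_r}+\sum_{r>k+H}\frac{N_r}{N_k^2}\Big)=O(1/N_k).\qquad\square
$$

**Proof of Theorem 2(ii).** Fix $h$ as in the proof of Lemma 5, and let $N_*$ be a large constant. For $T\ge N_*$, let $n$ be the largest integer such that $N:=T/\sum_{i=0}^{n-1}e^{hi}\ge N_*$. Then $N\le3N_*$ and $N_1+\dots+N_n=T$. From now on, $o(\cdot)$ refers to $N_*\to\infty$, uniformly in $T$ and in all indices.

Let $t_k=N_1+\dots+N_{k-1}$. An integer time $t$ belongs to block $k=k(t)$ if $t_k\le t<t_{k+1}$, and we assign $t=T$ to block $n$. The elapsed fraction of block $k$ at time $t$ is

$$
\chi_k(t)=\min\big\{1,\max\{0,(t-t_k)/N_k\}\big\}.
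$$

For $t$ in block $k$ and $x=\chi_k(t)$, put

$$
W(t)=(1-x)W_k+xW_{k+1},\qquad y_z(t)=(1-x)y_{z,k}+x\,y_{z,k+1}.
$$

*Step 1: regular histories.* A history of length $t$ is a sequence of samples $\xi=(z_0,\dots,z_{t-1})$. Define

$$
W^\xi=W_1-\sum_{i<t}a_{z_i,k(i)}\,g_{z_i,k(i)} .
$$

Let $J_k(\xi)$ count the times $i<t$ in block $k$ for which $z_i$ is steep in block $k$.

The number of times $i<t$ in block $k$ differs from $\chi_k(t)N_k$ by at most one. For a random history, Lemma 5(a) and (c) therefore give $\|\mathbb EW^\xi-W(t)\|=O(L_n)$. The summands of $W^\xi$ are independent, with total variance $O(\sum_kL_k^2)=O(L_n^2)$.

Call a history *regular* if it and all its prefixes, each with its own length $t$, satisfy

$$
\|W^\xi-W(t)\|\le K_0L_n,\qquad|J_k(\xi)-\pi\chi_k(t)N_k|\le N_k^{2/3}+1\ \text{ for all }k .
$$

We apply the Kolmogorov–Doob maximal inequality. For a large constant $K_0$, the first condition fails at some time with probability at most $1/4$. The second fails with probability $O(\sum_kN_k^{-1/3})=o(1)$. For large $N_*$, the random history of length $T$ is thus regular with probability at least $1/2$.

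Let $M_k=\lceil\pi N_k+N_k^{2/3}\rceil+2$. Every regular history satisfies

$$
J_k(\xi)<M_k,\qquad J_k(\xi)/M_k=\chi_k(t)+o(1). \tag{9}
$$

*Step 2: points and gradients.* We work in the orthogonal sum of the following spaces:

- the space $\mathbb R^{n+1}$ of Lemma 5;
- for each $k$, a space $\mathbb R^{M_k}$, in which $s_{k,j}$ is the $j$-th basis vector minus the average of all basis vectors, so that $\langle s_{k,i},s_{k,j}\rangle=\mathbf 1[i=j]-1/M_k$;
- one *marker* direction $e_\xi$ for each history $\xi$ of length at most $T+1$.

Using (5), define $d_0>0$ and $\mu\in(0,d_0)$ by

$$
3d_0^2=\min\Big\{\frac{X_1}{A_1}-1,\ \frac{X_2-A_2-B}{A_2}\Big\},\qquad\mu=\frac{d_0A_2}{\Lambda A_1}.
$$

Let $\xi$ be regular, of length $t\le T$, with $t$ in block $k$. For each sample $z$, write $\xi z$ for the extended history and set

$$
G_{z,\xi}=g_{z,k}-\mathbf 1[z\text{ is steep in block }k]\sqrt{B/A_2}\;s_{k,J_k(\xi)+1}+\mu e_\xi-d_{z,\xi}\,e_{\xi z},
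$$

where $d_{z,\xi}>0$ is chosen so that

$$
\|G_{z,\xi}\|^2=y_z(t)/a_{z,k}-1. \tag{10}
$$

This choice is possible. The ratio $y_z(t)/a_{z,k}$ is always at least $X_1/A_1$, and it is at least $X_2/A_2$ when $z$ is steep. Since $\|g_{z,k}\|=o(1)$, we obtain $d_{z,\xi}^2\ge3d_0^2-\mu^2-o(1)\ge d_0^2$.

The same ratio is at most $\Lambda X_2/A_2<1/\lambda_0$, by (7). Hence $\|G_{z,\xi}\|\le C$.

To each regular history we attach a point:

$$
w^{\varnothing}=W_1+L_1A_1\mu\,e_\varnothing,\qquad w^{\xi z}=w^\xi-a_{z,k}\,G_{z,\xi}.
$$

*Step 3: compatibility with convexity.* Fix $z$ and a regular $\xi$ of length $t$ in block $k$. Consider the affine function

$$
P_{z,\xi}(w)=y_z(t)+\langle G_{z,\xi},w-w^\xi\rangle .
$$

We claim that, for $N_*$ large enough,

$$
P_{z,\xi}(0)<0,\qquad P_{z,\xi}(w^{\xi'})<y_z(t')\ \text{ for every regular }\xi'\ne\xi\text{ of length }t'. \tag{11}
$$

Let $\hat G$ be $G_{z,\xi}$ without its two marker terms. We first evaluate $\langle\hat G,w^{\xi'}\rangle$, allowing $\xi'=\xi$.

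The component of $w^{\xi'}$ in $\mathbb R^{n+1}$ is $W^{\xi'}$. As $q<1/2$, we have $L_n/\sqrt{N_k}\le L_k/\sqrt N$. Regularity and Lemma 5(c) then give

$$
\langle g_{z,k},W^{\xi'}\rangle=\langle g_{z,k},W(t')\rangle+o(L_k).
$$

Interpolating Lemma 5(b) linearly gives

$$
\langle g_{z,k},W(t')\rangle\le y_z(t')-b_{z,k}\,\chi_k(t'),
$$

with equality if $t'=t$.

The component of $w^{\xi'}$ in $\mathbb R^{M_k}$ is $L_k\sqrt{A_2B}\,\sum_{i\le J_k(\xi')}s_{k,i}$. Its contribution to $\langle\hat G,w^{\xi'}\rangle$ is

$$
b_{z,k}\Big(\frac{J_k(\xi')}{M_k}-\mathbf 1\big[J_k(\xi')>J_k(\xi)\big]\Big).
$$

Adding the two contributions and using (9), we obtain

$$
\langle\hat G,w^{\xi'}\rangle\le y_z(t')+o(L_k),\qquad\langle\hat G,w^\xi\rangle=y_z(t)+o(L_k). \tag{12}
$$

We now turn to the markers. The $e_\xi$-coordinate of $w^\xi$ is at least $L_kA_1\mu$. For $\xi=\varnothing$, this is the definition. Otherwise, the previous step lies in block $k$ or $k-1$, so it creates a coordinate of at least $L_kA_2d_0/\Lambda=L_kA_1\mu$.

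At a strict extension of $\xi$, this coordinate has been reduced exactly once, by an amount in $[L_kA_2\mu,\,L_kA_1\mu]$. At all remaining points, and at the origin, it is zero.

Thus all marker coordinates are non-negative. Moreover, the $e_\xi$-coordinate of $w^\xi$ exceeds that of every other point, and of the origin, by at least $L_kA_2\mu$. The $e_{\xi z}$-coordinate of $w^\xi$ is zero. For $w=0$, and for $w=w^{\xi'}$ with $\xi'\ne\xi$, it follows that

$$
\langle\mu e_\xi-d_{z,\xi}e_{\xi z},\,w-w^\xi\rangle\le-\mu^2A_2L_k .
$$

This margin dominates the errors in (12) once $N_*$ is large enough, which proves (11). We now fix such an $N_*$.

*Step 4: the losses.* Define

$$
\ell_z(w)=\max\Big\{0,\ \max_{\xi\text{ regular}}P_{z,\xi}(w)\Big\}.
$$

Each $\ell_z$ is non-negative, convex and $C$-Lipschitz. By (11), all the losses vanish at $w_\star=0$.

Also by (11), $P_{z,\xi}$ is the only active piece at $w^\xi$. The loss $\ell_z$ is therefore differentiable at that point, with value $y_z(t)$ and gradient $G_{z,\xi}$. By (10), the learning-rate of ALI-G$^\infty$ there is exactly $a_{z,k}$.

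Starting from $w_0=w^\varnothing$, the algorithm thus visits $w^\xi$ for as long as its history $\xi$ is regular. With probability at least $1/2$, we obtain

$$
f(w_T)=\mathbb E_z[y_{z,n+1}]\ge X_1e^{qhn}.
$$

Finally, both $e^{hn}$ and $N_0$ are within constant factors of $T$, and $R=\|w^\varnothing\|=O(\sqrt{N_0})$. Since $f\ge0$, we conclude that $\mathbb Ef(w_T)/R\ge c\,T^{q-1/2}$, for a constant $c>0$ independent of $T$. $\square$
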